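# Sharp Oscillation Exponents for Gradient Search with a Smooth Bias of Typical Size, with Applications to Temporal-Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient search is studied when the Kushner-Clark condition is violated by a bias $\varepsilon b(\theta)$, where $b$ is a fixed field with a locally Lipschitz derivative. The objective has $p$ derivatives in $d$ variables, $3\le d<p$. Along bounded iterates, its asymptotic oscillation is shown to admit a bound whose average over $\varepsilon\in[\delta,2\delta]$ is $O(\delta^\kappa)$, where

$$\kappa=\min\left\{\frac{p-d+1}{p},\ \ \frac{p-d+\frac12}{p-1},\ \ \frac{p-d+1}{p-2}-\frac1{p-1}\right\}.$$

A logarithmic factor is added if $p=2d-2$ or $p=2d-4$. The exponent is optimal: it is attained simultaneously for all $\varepsilon\in[\delta,2\delta]$. With $\varepsilon=1-\lambda$, the upper bound applies to non-linear TD($\lambda$) on positive Harris chains. On a six-state chain, a single approximator is constructed whose mean-square error oscillates by at least $(1-\lambda)^{\kappa+o(1)}$ for every $\lambda<1$ near one, with positive probability and from a suitable initial point.

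## 1 Introduction

When the Kushner-Clark noise condition fails by an amount $\varepsilon$, stochastic approximation need not converge. Under a Lyapunov condition, Tadić [9] showed that iterates confined to a compact set $Q$ still approach the equilibria to within $\phi_Q(\varepsilon)$, where $\phi_Q(0+)=0$. No general rate for $\phi_Q$ exists, since a small tilt can move a very flat minimum a long way. Rates do exist for the objective. For gradient search with $p>d$ derivatives, Tadić and Doucet [10] bounded its asymptotic oscillation by $O(\varepsilon^{q})$, where $q=(p-d)/(p-1)$. This appears to be the best published rate under finite smoothness. Analytic and semialgebraic objectives are treated in [10] and [2].

The main application in [9] is TD($\lambda$) with a non-linear approximator having $d+1$ derivatives, regarded as gradient search with $\varepsilon=1-\lambda$. Non-linear temporal-difference learning follows a gradient on reversible chains [7] and can diverge on other chains [3], [11]. These results do not say how quickly its behavior improves as $\lambda\to1$. Two features of the problem are not used in [9], [10]. To first order, the bias is a multiple of one smooth field. Moreover, the multiplier is chosen by the user, so an example tuned to one value of $\lambda$ might be defeated by a slight change of $\lambda$. It is therefore natural to ask how much oscillation is possible for most $\lambda$, and how much can persist for all $\lambda$.

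Both questions are answered here by the exponent $\kappa$, for integers $3\le d<p$. An upper bound, averaged over $\varepsilon$, is first obtained for additive noise (Section 2). Matching examples are then given (Section 3), and both results are transferred to temporal-difference learning (Section 4). The proofs are in the appendices.

The use of Yomdin's quantitative Sard theory [14] in this subject is due to [10]. The examples build on Whitney's critical arc [12], whose effect on gradient flows is discussed in [4]. They also use hypersurfaces tangent to a contact structure along large sets, as studied in [1]. Loop erasure and the dyadic splitting of path integrals are classical devices.

## 2 Algorithms with Additive Noise

This section concerns the recursion

$$\theta^\varepsilon_{n+1}=\theta^\varepsilon_n-\gamma_{n+1}\nabla J(\theta^\varepsilon_n)+\gamma_{n+1}\xi^\varepsilon_{n+1},\qquad n\ge0, \tag{1}$$

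in $R^d$, where $\varepsilon\in(0,1]$ and the noise may depend on past iterates.

Throughout, $d$ and $p$ are integers with $3\le d<p$, and $\kappa$ is as in the abstract. Let $\iota=1$ if $p\in\{2d-4,2d-2\}$, and $\iota=0$ otherwise. For a real sequence or a function of time, $\operatorname{Osc}$ is the upper limit minus the lower limit. The letters $c,C$ denote positive constants independent of the small parameters, and $\asymp$ denotes equality up to such constants. The standard basis is $e_1,\dots,e_d$. For a sequence $\zeta=\{\zeta_n\}$, let

$$[\zeta]_{n,\tau}=\max\Big\{\Big\|\sum_{i=n+1}^{j}\gamma_i\zeta_i\Big\|:\ j\ge n,\ \sum_{i=n+1}^{j}\gamma_i\le\tau\Big\}.$$

The Kushner-Clark condition states that $[\zeta]_{n,\tau}\to0$ for all $\tau>0$. The assumptions on (1) are as follows.

**A1** *$\gamma_n>0$, $\gamma_n\to0$ and $\sum_n\gamma_n=\infty$.*

**A2** *$D^{p-1}J$ exists and is locally Lipschitz.*

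**A3** *There is a field $b:R^d\to R^d$ with a locally Lipschitz derivative and, for every compact $Q$, a constant $M_Q$ such that for all $\varepsilon$ and $\tau>0$,*

$$\limsup_{n\to\infty}\,[\{\xi_i^\varepsilon-\varepsilon b(\theta^\varepsilon_{i-1})\}]_{n,\tau}\le M_Q\varepsilon^2\tau\quad\text{w.p.1 on }\textstyle\bigcap_n\{\theta^\varepsilon_n\in Q\}.$$

A1 and A2 are essentially the assumptions of [10]. A3 is more specific than the noise conditions of [9], [10], because it identifies the leading term of the violation. The field $b$ may vanish or degenerate in any way.

**Theorem 1** *Let A1 – A3 hold, and let $Q$ be a closed ball. There are a deterministic Borel function $\Phi_Q$ and a constant $C$ such that, for every $\varepsilon$,*

$$\operatorname{Osc}J(\theta_n^\varepsilon)\le\Phi_Q(\varepsilon)\quad\text{w.p.1 on }\textstyle\bigcap_n\{\theta^\varepsilon_n\in Q\},$$

*and*

$$\frac1\delta\int_\delta^{2\delta}\Phi_Q(\varepsilon)\,d\varepsilon\le C\delta^\kappa\log^\iota(2/\delta),\qquad 0<\delta\le\tfrac12. \tag{2}$$

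*The constant depends only on $d,p,Q,M_Q$ and the bounds on $J$, $b$ and their derivatives near $Q$. If $p\ge2d-2$, then $\Phi_Q(\varepsilon)\le C\varepsilon^\kappa\log^\iota(2/\varepsilon)$ for every $\varepsilon$.*

Appendix A contains the proof. Markov's inequality on dyadic intervals gives the following.

**Corollary 1** *Under A1 – A3, $\Phi_Q(\varepsilon)\le\varepsilon^\kappa\log^3(2/\varepsilon)$ outside a set of finite measure $d\varepsilon/\varepsilon$.*

The exponent $\kappa$ always exceeds the exponent $q$ of [10]. Its first term is the smallest for $p\ge2d-2$, its second for $2d-4\le p\le2d-2$, and its third for $p\le2d-4$. For $p<2d-2$, the average in (2) cannot be replaced by a supremum (see the remark in Appendix B.2).

## 3 Algorithms with Persistent Oscillations

In this section the bias is the unit field

$$b(\theta)=\sin\theta_1\,e_2+\cos\theta_1\,e_d, \tag{3}$$

and the mean dynamics of (1) is

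$$\dot\theta=-\nabla J(\theta)+\varepsilon b(\theta). \tag{4}$$

The three terms of $\kappa$ come from three ways of climbing $J$. The first uses loops of fixed size. The second uses small loops almost orthogonal to $b$. The third uses much smaller coils lying on corrugated hypersurfaces, which move with $\varepsilon$ and thereby absorb changes of $\varepsilon$.

**Theorem 2** *There are constants $c,C$, depending only on $d,p$, with the following property. For every small $\delta>0$, there exist a function $J$ with $\|J\|_{C^p(R^d)}\le C$ and a compact set $D$ with non-empty interior such that, for every $\varepsilon\in[\delta,2\delta]$, each solution of (4) starting in $D$ stays in $(-1,1)^d$, visits the interior of $D$ at arbitrarily large times, and satisfies $\operatorname{Osc}J(\theta(t))>2c\delta^\kappa$.*

Appendix B contains the proof.

This behavior is stable. Fix $\varepsilon$. By compactness, there are $T,\eta>0$ such that every solution from $D$ is at distance more than $\eta$ from $D^c$ at some time in $[1,T]$, by which time $J$ has varied by at least $2c\delta^\kappa$. Decrease $\eta$ if necessary and apply this repeatedly. The result is:

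**(S)** If a continuous curve starts in $D$ and, over every time window of length $T$, stays within $\eta$ of the solution with the same initial point, then $\operatorname{Osc}J\ge c\delta^\kappa$ along it.

**Corollary 2** *In the setting of Theorem 2, let A1 hold, $\xi^\varepsilon_{n+1}=\varepsilon b(\theta_n^\varepsilon)$ and $\theta_0^\varepsilon\in D$. If $\sup_n\gamma_n$ is small enough, the iterates (1) are bounded and $\operatorname{Osc}J(\theta_n^\varepsilon)\ge c\delta^\kappa$.*

## 4 Temporal-Difference Learning

Let $\{X_n\}$ be a Markov chain with kernel $P$, let $g$ be a cost, $\alpha\in(0,1)$ a discount factor, and $f(\theta,x)$ a Borel approximator. TD($\lambda$) is the recursion

$$\theta^\lambda_{n+1}=\theta^\lambda_n+\gamma_{n+1}\big(g(X_n,X_{n+1})+\alpha f(\theta^\lambda_n,X_{n+1})-f(\theta^\lambda_n,X_n)\big)\sum_{i=0}^n(\alpha\lambda)^{n-i}\nabla_\theta f(\theta^\lambda_i,X_i). \tag{5}$$

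It is studied under the following assumptions.

**B1** *$\gamma_n>0$ and $0<\lim_n n\gamma_n<\infty$.*

**B2** *The chain is positive Harris with invariant law $\mu$, and $\iint g^2(x,x')P(x,dx')\mu(dx)<\infty$.*

**B3** *$f(\cdot,x)$ is $p$ times differentiable. On each compact $Q$, its derivatives of orders $0,\dots,p$ are bounded by a finite Borel function $\varphi_Q(x)$ in $L^2(\mu)$.*

Write $f_\theta=f(\theta,\cdot)$ and $\tilde g(x)=\int g(x,x')P(x,dx')$. The cost-to-go function is $f_*=(I-\alpha P)^{-1}\tilde g\in L^2(\mu)$, and the mean-square error is $J_*(\theta)=\frac12\|f_\theta-f_*\|^2_{L^2(\mu)}$.

For $p=d+1$, these assumptions cover the positive Harris case of [9, Section 4]. In that case $q=1/d$, whereas

$$\kappa=\tfrac12\quad(d=3),\qquad\kappa=\tfrac38\quad(d=4),\qquad\kappa=\tfrac{d+1}{d(d-1)}\quad(d\ge5).$$

**Theorem 3** *Let B1 – B3 hold. For every closed ball $Q$, there is a deterministic function $\Phi_Q$ satisfying (2) such that, for every $\lambda\in[0,1)$,*

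$$\operatorname{Osc}J_*(\theta_n^\lambda)\le\Phi_Q(1-\lambda)\quad\text{w.p.1 on }\textstyle\bigcap_n\{\theta_n^\lambda\in Q\}.$$

**Theorem 4** *There is a six-state chain with positive transition probabilities for which the following holds. Given $\alpha$, $g$ and step sizes satisfying B1, there are constants $c,C$ and a ball $Q$ such that:*

*(i) For every small $\delta$, there is an approximator with $\max_x\|f(\cdot,x)\|_{C^p}\le C$ for which*

$$\operatorname{Osc}J_*(\theta_n^\lambda)\ge c\delta^\kappa\quad\text{whenever }1-\lambda\in[\delta,2\delta].$$

*(ii) There is a single $C^p$ approximator for which*

$$\operatorname{Osc}J_*(\theta_n^\lambda)\ge c(1-\lambda)^\kappa\,|\log(1-\lambda)|^{-4p-4}\quad\text{for every }\lambda<1\text{ near }1.$$

*In both parts, for each such $\lambda$ there is a deterministic $\theta_0^\lambda$ from which all iterates stay in $Q$ and the inequality holds with positive probability.*

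Appendix C contains both proofs. The examples satisfy the hypotheses of [9, Theorem 4].

## 5 Conclusion

For $3\le d<p$, the exponent $\kappa$ describes the oscillation caused by a smooth bias of typical size. For TD($\lambda$), no admissible approximator does worse on average over $\lambda$, and one approximator does this badly for every $\lambda$ near one, up to logarithms. The order in (2) is exact unless $p=2d-2$ or $p=2d-4$, where one logarithm separates the bounds. The case $d=2$ has not been treated.

## Appendix A: Proof of Theorem 1

Two facts are used about polynomials $T$ of degree at most $p$ on $R^d$. Their constants depend only on $d,p$.

**(Y1)** If $q$ is a cube of side $r$, then $T(\{x\in q:\|\nabla T(x)\|\le\gamma\})$ can be covered by $C$ intervals of length $\gamma r$ [14], [15].

**(Y2)** If $T$ is not constant, then inside a ball of radius $s\ge r$, each level set of $T$ meets at most $C(s/r)^{d-1}$ cubes of a grid of mesh $r$ [13], [15].

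### A.1 Loop erasure

Let $y:[s,t]\to R^d$ be continuous and let $V$ be a real function. Given a finite family of compact sets with non-negative weights, let $W(I)$ be the total weight of those members that $y$ visits during $I$.

**Lemma 1** *Let $a\ge0$ and $\eta>0$. Suppose that each $\tau\in[s,t]$ satisfies one of the following:*

*(i) $V(y(t))-V(y(\tau))\le a+W((\tau,t])$.*

*(ii) $V(y(\sigma))\le V(y(\tau))$ for some $\sigma\in[\tau+\eta,t]$.*

*(iii) For some $\sigma\in[\tau+\eta,t]$, the inequality $V(x)-V(y(\tau))\le W((\tau,\sigma])$ holds at $x=y(\sigma)$ and on every member visited during $(\tau,\sigma]$.*

*Then (i) holds for all $\tau$.*

*Proof.* Use backward induction in steps of length $\eta$. In case (ii), apply (i) at $\sigma$. In case (iii), let $\sigma'\ge\sigma$ be the last time at which $y$ equals $y(\sigma)$ or lies in a member visited during $(\tau,\sigma]$. No member is visited during both $(\tau,\sigma]$ and $(\sigma',t]$. Add the inequality in (iii) at $x=y(\sigma')$ to (i) at $\sigma'$. ∎

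### A.2 A local problem

Let $\mathcal B$ be the closed ball of radius 2 about the origin. Suppose that on $\mathcal B$ the quantities $\|b\|$, $\|Db\|$ and the Lipschitz constants of $Db$ and $D^{p-1}J$ are at most $M$, where $M\ge1$. Constants in this subsection depend only on $d,p,M$.

Let $0<\delta\le1$, $\varepsilon\in[\delta,2\delta]$ and $h=-\nabla J+\varepsilon b$. A *path* is a $C^1$ curve in $\mathcal B$ with $\|\dot y-h(y)\|\le M\delta^2$. Put

$$\rho_k=2^{-k},\qquad r_k=(\delta\rho_k^2)^{1/p},\qquad0\le k\le K,$$

where $K$ is the last index with $\rho_K\ge\delta^{1/(p-2)}$. Then

$$\delta^{1/(p-2)}\le r_k\le\rho_k,\qquad\delta^2\le\delta\rho_k\le r_k^{p-1},\qquad\rho_K\le2r_K.$$

Let $S_k=\{x\in\mathcal B:\|h(x)\|\le6Mr_k^{p-1}\}$. Let $N_k(\varepsilon)$ be the number of closed cubes $q$ of the grid of mesh $r_k$ that meet $S_k$. In each cube meeting $\mathcal B$, fix a point $c_q\in q\cap\mathcal B$ independently of $\varepsilon$.

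Consider the Taylor polynomial of degree $p-1$ of $J(x)-\varepsilon b(c_q)\cdot x$ at $c_q$. On $q\cap S_k$, its error is $O(r_k^p)$ and its gradient is $O(r_k^{p-1})$. By (Y1), $q\cap S_k$ is a union of at most $C$ compact sets, on each of which $J(x)-\varepsilon b(c_q)\cdot x$ varies by at most $Cr_k^p$.

These sets are the *cells of level $k$*. Each receives the weight $Br_k^{p+1}/\rho_k$, where $B$ is a large constant. Write $W_{>k}(I)$ for the weight of the cells of levels above $k$ visited during $I$.

Call $V(x)=J(x)-v\cdot x$ *adapted at $(z,k)$* if $\|v-\varepsilon b(z)\|\le2M\delta\rho_k$. In particular, $J$ is adapted at $(z,0)$ for every $z$.

**Lemma 2** *Let a path stay within $\rho_k/2$ of $y(\tau)$ during $[\tau,\sigma]$, and let $V$ be adapted at $(y(\tau),k)$. For all large $B$, and with constants $A,c,C$ independent of $B$:*

*(a) $V$ varies by at most $Cr_k^p$ on each visited cell of level at least $k$.*

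*(b) If $\|y(\sigma)-y(\tau)\|=\rho_k/2$ and $V(y(\sigma))\ge V(y(\tau))$, the cells of level $k$ visited during $(\tau,\sigma]$ have total weight at least $cBr_k^p$.*

*(c) $V(y(\sigma))-V(y(\tau))\le Ar_k^p+W_{>k}((\tau,\sigma])$.*

*Proof.* On a visited cell in a cube $q$, the function $V$ differs from $J(x)-\varepsilon b(c_q)\cdot x$ by a linear function of slope $O(\delta\rho_k)$. The cell has diameter $O(\rho_k)$, which gives (a).

Let $F(x)=V(x)+r_k^{p-1}e\cdot x$, where $\|e\|\le1$. Along the path, $\|\nabla F(y)+\dot y\|\le5Mr_k^{p-1}$. Outside $S_k$, $\|\dot y\|\ge5Mr_k^{p-1}$, so $F(y)$ is non-increasing there. Hence, if $F(y)$ ends above its initial value, each intermediate value is first attained in $S_k$. By (a),

$$F(y(\sigma))-F(y(\tau))\le Cr_k^p\cdot\#\{\text{cells of level }k\text{ visited during }(\tau,\sigma]\}. \tag{6}$$

In case (b), take $e$ to be the direction of $y(\sigma)-y(\tau)$. Then (6) shows that at least $c\rho_k/r_k$ cells are visited, which proves (b). Taking $e=0$ proves (c) for $k=K$, since only boundedly many cells of level $K$ are within reach.

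For $k<K$, use downward induction. The function $V'(x)=J(x)-\varepsilon b(y(\tau))\cdot x$ is adapted at $(y(u),k+1)$ for every $u\in[\tau,\sigma]$. Apply Lemma 1 on $[\tau,\sigma]$ to $V'$ and the cells of levels above $k$, with $a=Ar_{k+1}^p$. From a given time, follow the path until its displacement first equals $\rho_{k+1}/2$. This takes a time bounded away from zero.

- If that displacement is never reached, (c) at level $k+1$ gives (i).
- If $V'$ ends no higher than it began, (ii) holds.
- Otherwise, use (a), and use (c) on initial portions of the segment. On each visited cell and at the endpoint, $V'$ exceeds its initial value by at most $(A+C)r_{k+1}^p$ plus the visited weight of levels above $k+1$. By (b), this gives (iii) once $cB\ge A+C$.

The increments of $V$ and $V'$ differ by at most $M\delta\rho_k^2=Mr_k^p$. Since $r_{k+1}^p=r_k^p/4$, (c) follows if $A\ge2M$. ∎

The gain from averaging over $\varepsilon$ comes from the next lemma. Put $w=\delta^{1/(p-1)}$.

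**Lemma 3** *If also $\|b\|+\|Db\|\ge1/M$ on $\mathcal B$, then*

$$\frac1\delta\int_\delta^{2\delta}N_k(\varepsilon)\,d\varepsilon\le Cr_k^{-d}\min\{1,r_k/w\}.$$

*Proof.* Write $r=r_k$. Only $r\le w$ needs proof. Near a point where $\|b\|$ is small, some partial derivative of a component of $b$ is bounded away from zero on a ball of fixed radius. Hence $\{\|b\|\le\beta\}$ has volume at most $C\beta$. Since $b$ is Lipschitz, this set meets at most $C\beta s^{-d}$ grid cubes of mesh $s$, for $s\le\beta\le2M$.

Let $\beta_0=r^{p-1}/\delta\ge r$. The cubes with $\|b(c_q)\|<\beta_0$ number at most $C\beta_0r^{-d}\le Cr^{1-d}/w$.

Now take $\beta=2^j\beta_0\le M$ and $s=(\delta\beta)^{1/(p-1)}$, so that $r\le s\le\beta$. Divide the cubes with $\beta\le\|b(c_q)\|<2\beta$ into at most $C\beta s^{-d}$ groups. Each group can be taken to lie in a ball of radius $Cs$ and to have a common index $i$ with $|b_i(c_q)|\ge\beta/\sqrt d$.

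For one group, Taylor's formula gives $\partial_iJ=T+R$, where $T$ is a polynomial, $|R|\le Cs^{p-1}$, and $R$ has Lipschitz constant at most $Cs^{p-2}$. If $x\in q\cap S_k$, then

$$|T(x)+R(c_q)-\varepsilon b_i(c_q)|\le Cs^{p-2}r,\qquad T(x)\in I:=[-Cs^{p-1},Cs^{p-1}].$$

Since $T(q)\cap I$ is an interval, the set of $\varepsilon$ for which $q$ meets $S_k$ has measure at most

$$C\beta^{-1}\big(|T(q)\cap I|+s^{p-2}r\big).$$

Integrating (Y2) over the levels in $I$ gives $\sum_q|T(q)\cap I|\le Cs^{p-1}(s/r)^{d-1}$. A group has at most $C(s/r)^d$ cubes, so it contributes at most $C(s/r)^{d-1}$ to the average. All groups with a given $\beta$ therefore contribute at most

$$C\beta r^{1-d}/s=C\beta^{1-1/(p-1)}r^{1-d}/w.$$

Summation over $\beta$ completes the proof. ∎

Under the hypothesis of Lemma 3, the total weight of all cells is at most $C\sum_kN_k(\varepsilon)r_k^{p+1}/\rho_k$. The average of this quantity is at most

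$$C\delta^{1/2}\sum_{k\le K}r_k^{p/2-d+1}\min\{1,r_k/w\}\le C\delta^\kappa\log^\iota(2/\delta). \tag{7}$$

Indeed, the sum is geometric on each side of $r_k=w$, and a ratio equals one only when $\iota=1$. The terms at $r_k\asymp\delta^{1/p}$, $w$ and $\delta^{1/(p-2)}$ give the three terms of $\kappa$. If $p\ge2d-2$, the trivial bound $N_k\le Cr_k^{-d}$ gives the same estimate for every $\varepsilon$, without Lemma 3.

### A.3 The global estimate

After a cutoff outside $Q$, all derivative bounds may be taken to be global. Let $\varepsilon\in[\delta,2\delta]$, and let $y:[s,t]\to Q$ be a $C^1$ curve with $\|\dot y-h(y)\|\le C\delta^2$.

Suppose first that $p<2d-2$, so that $p\ge5$. Define

$$\ell(x)=\|b(x)\|^{1/2}+\|Db(x)\|+\delta^{1/(p-3)}.$$

By Taylor's formula, there is a constant $\eta>0$ such that $|\ell(x')-\ell(x)|\le\ell(x)/2$ whenever $\|x'-x\|\le2\eta\ell(x)$. By Vitali's lemma, $Q$ is covered by finitely many balls with centers $z_j$ and radii $s_j=\eta\ell(z_j)$, where $\sum_js_j^d\le C$. On $\mathcal B$, put

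$$J_j(x)=s_j^{-p}J(z_j+s_jx),\qquad b_j(x)=\ell(z_j)^{p-3}s_j^{1-p}b(z_j+s_jx),\qquad\delta_j=\delta\,\ell(z_j)^{3-p}\le1.$$

These are local problems with a common constant $M$ and parameter $\varepsilon\delta_j/\delta$. After a change of time, pieces of $y$ become paths, because $s_j^{1-p}\delta^2\le C\delta_j^2$ for $p\ge5$.

If $\ell(z_j)\ge4\delta^{1/(p-3)}$, Lemma 3 applies. Otherwise $\delta_j\asymp1$, and there are boundedly many cells. Thus the bound (7), with $\delta_j$ in place of $\delta$, holds for every $j$. If $p\ge2d-2$, simply use a cover with $s_j=1$ and $\delta_j=\delta$.

Map all cells back to the original coordinates, multiplying the weights of problem $j$ by $s_j^p$. Apply Lemma 1 to this family and $V=J$. From a time $\tau$, choose a covering ball containing $y(\tau)$, and follow $y$ until its displacement is $s_j/2$.

Overlapping doubled balls have comparable radii. Hence $J$ varies by at most $Cs_j^p\delta_j$ on every visited cell, whichever problem it belongs to. Lemma 2 at level zero now gives the same three alternatives as in its induction step, for large $B$ and with $a=A\max_js_j^p\delta_j\le C\delta$. Consequently,

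$$J(y(t))-J(y(s))\le C\delta+\text{(total weight of all cells)}. \tag{8}$$

Bound the weights by the counts $N_k$, which are Borel functions of $\varepsilon$. The resulting bound has average at most

$$C\delta+C\log^\iota(2/\delta)\sum_js_j^p\delta_j^\kappa\le C\delta^\kappa\log^\iota(2/\delta).$$

The last step uses $\sum_js_j^d\le C$ and $(p-3)\kappa\le p-d$. The latter follows from the third term of $\kappa$ and $p-d\ge1$. For $p\ge2d-2$, no averaging is needed.

Finally, let $x(t)$ interpolate the iterates linearly at the times $\sum_{i\le n}\gamma_i$, and put $y(t)=\varepsilon^{-2}\int_t^{t+\varepsilon^2}x(u)\,du$. Suppose the iterates remain in $Q$. Then A1 and A3 with $\tau=2\varepsilon^2$ give, w.p.1 for all large $t$,

$$\|y(t)-x(t)\|\le C\varepsilon^2,\qquad\|\dot y(t)-h(y(t))\|\le C\varepsilon^2.$$

Apply (8) to pairs $s<t$ approaching the lower and upper limits of $J(y)$. Defining $\Phi_Q$ on each dyadic interval by the resulting bound proves Theorem 1. ∎

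## Appendix B: Proof of Theorem 2

### B.1 Lattice paths and tubes

Let $\omega=-x_2\,dx_1$. For points $x,y$ on a curve, let $a(x,y)$ be the integral of $\omega$ along the curve from $x$ to $y$ and back along the chord. This signed area is translation invariant, and

$$|a(x,z)-a(x,y)-a(y,z)|\le\|x-y\|\,\|y-z\|. \tag{9}$$

**Lemma 4** *Let $2\le m<p$. For every large $n$, there is a self-avoiding nearest-neighbor path in $Z^m$ that follows the first coordinate axis from $-\infty$ to $\infty$, except for one portion, its core, contained in $[-n,n]^m$. It has the following properties:*

*(a) The core has $\asymp n^m$ steps parallel to each axis.*

*(b) Between vertices $x,y$ there are at most $C\|x-y\|^p$ steps.*

*(c) If $m\ge3$, then $|a(x,y)|\le C\|x-y\|^p$ for vertices $x,y$, and $\int\omega\asymp n^m$.*

*Proof.* Construct paths $\pi_l$ joining the lowest and highest corners of boxes. Let $\pi_0$ be a monotone path across the unit cube. Given $\pi_{l-1}$, take $i\equiv l\pmod m$ and $g_l=\lceil2^{l/p}\rceil$. Append a *connector*, which makes $g_l$ steps in direction $e_i$, reduces all other coordinates to zero in turn, and makes $g_l$ further steps in direction $e_i$. Then append a translate of $\pi_{l-1}$.

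Since $\sum_l2^{l/p-l/m}<\infty$, the box of $\pi_l$ has sides $\asymp2^{l/m}$. The length therefore satisfies $L_l\le2L_{l-1}+C2^{l/m}$. By (9), the largest absolute area of a subpath satisfies $A_l\le2A_{l-1}+C2^{2l/m}$. Hence $L_l\le C_02^l$, and $A_l\le C_02^l$ if $m\ge3$, for some $C_0\ge1$.

By induction, the length between vertices $x,y$ is at most $C_0\|x-y\|_1^p$, and so is $|a(x,y)|$ if $m\ge3$. This is clear within $\pi_0$ or a connector, as both are monotone in each coordinate. It follows from the preceding bounds if $\|x-y\|_1\ge g_l$. The only remaining new case has one point in a copy of $\pi_{l-1}$ and the other on the adjoining leg of the connector. Let $u,v$ be their $\ell^1$ distances from the common corner. Then $\|x-y\|_1=u+v$, and the bounds $C_0u^p+v$ and $C_0u^p+uv$ are both at most $C_0(u+v)^p$.

Take the largest $l$ whose box lies in $[0,n/2]^m$. Precede $\pi_l$ by the negative first half-axis. Follow it by a connector in direction $e_1$ whose first leg has $\lfloor n/2\rfloor$ steps and whose last leg is infinite. The same argument proves (b) and the first part of (c) for the whole path. Each of the $2^l\asymp n^m$ copies of $\pi_0$ has a step parallel to each axis, which gives (a).

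Two choices of $\pi_0$ have areas $\pm1/2$. The corresponding areas of $\pi_l$ differ by $2^l$, so one has absolute value at least $2^{l-1}$. The final connector contributes $O(n^2)$. A reflection of $x_2$, if necessary, completes (c). ∎

The polygons used below are *regular at a scale $s$*: edges have length at least $cs$, non-adjacent edges are at least $cs$ apart, and angles are bounded away from zero. Round the corners within a small fixed multiple of $s$. The resulting smooth curve has a tubular neighborhood of radius $\asymp s$.

On this tube, let $\tau$ be the arclength coordinate of the nearest point, $\nu$ the displacement from that point, and $T$ the unit tangent there. Then $\|D^j\tau\|+\|D^j\nu\|\le Cs^{1-j}$ for $1\le j\le p$, and $\nabla\tau$ is $T$ times a factor in $[1/2,2]$.

**Lemma 5** *Let $\Gamma$ be a compact set in a fixed ball, and let $G$ be smooth on its $cs$-neighborhood, where $s\le1$. Suppose there are affine functions $P_x$, $x\in\Gamma$, with bounded coefficients, such that*

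$$\|D^j(G-P_x)\|\le Cs^{p-j}\ \text{ within }cs\text{ of }x\qquad(0\le j\le p),$$

$$\|D^j(P_x-P_y)(x)\|\le C(\|x-y\|+s)^{p-j}\qquad(j=0,1).$$

*Then $G$ agrees on the $cs/4$-neighborhood with a smooth function whose $C^p$ norm is bounded independently of $s$.*

*Proof.* Whitney's extension theorem [8, Chapter VI] states the following. Suppose polynomials $T_x$ of degree less than $p$ are given on a closed set, with $\|D^jT_x(x)\|\le C$ and $\|D^j(T_x-T_y)(x)\|\le C\|x-y\|^{p-j}$ for $j<p$. Then they are the Taylor polynomials of a function with $C^{p-1,1}$ norm at most $C'$.

The Taylor polynomials of $G$ on the closed $cs/2$-neighborhood satisfy these conditions. For points closer than $cs/2$, use Taylor's formula. For other pairs, compare with the affine functions at nearby points of $\Gamma$. Mollify the extension, and restore $G$ on the smaller neighborhood with a cutoff. The correction tends to zero in $C^p$ with the mollification radius. ∎

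Tubes are henceforth narrowed by a constant factor whenever Lemma 5 is used.

Put $w=\delta^{1/(p-1)}$ and $k=\Lambda\delta/w$, where $\Lambda$ is a large constant. Say that $J$ has *standard form* on a tube if

$$J=u(\tau)+\tfrac12k\|\nu\|^2. \tag{10}$$

For $h=-\nabla J+\varepsilon b$, with $b$ given by (3), one then has

$$h\cdot\nu\le-k\|\nu\|^2+2\delta\|\nu\|,\qquad h\cdot T=-u'\|\nabla\tau\|+\varepsilon\,b\cdot T. \tag{11}$$

Thus $h$ points strictly into any such tube of radius greater than $2w/\Lambda$.

### B.2 A climbing module

Since $b\cdot e_1=0$, a standard tube parallel to $e_1$ cannot be traversed uphill. The next lemma supplies an insert that can be traversed uphill for all $\varepsilon\in[\delta,2\delta]$.

**Lemma 6** *Let $d\ge4$. Fix $\Lambda$ large, and then $R$ large. For small $\delta$, there are $\sigma\in(0,w]$ and $\Delta\asymp w^{(p-d+1)/(p-2)}$ with the following property. On the cylinder of radius $Rw$ about any segment of length $10w$ in direction $e_1$, there is a smooth function $J$ such that:*

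*(a) $\|D^jJ\|\le Cw^{p-j}$ for $0\le j\le p$.*

*(b) Within $w$ of either end, $J$ has standard form with $u'=-\delta\sigma$. The value of $u$ at the exit exceeds its value at the entrance by $w^p\Delta/2$.*

*(c) For every $\varepsilon\in[\delta,2\delta]$, every solution of (4) starting on the entrance disc leaves through the interior of the exit disc.*

*Proof. Coordinates.* Let $z$ be the midpoint of the segment, $m=d-1$, and $b'=\partial b/\partial\theta_1$. Define $(X,Z)\in R^m\times R$ by

$$\theta-z=w\Big(X_1e_1+X_2b'(\theta)+\sum_{i=3}^{m}X_ie_i+Zb(\theta)\Big).$$

The map $(\theta-z)/w\mapsto(X,Z)$ has bounded derivatives, and its differential is orthogonal up to $O(w)$. Differentiating $wZ=b\cdot(\theta-z)$ gives the exact identity

$$b\cdot d\theta=w(dZ+w\omega),\qquad\omega=-X_2\,dX_1. \tag{12}$$

*Construction.* Take the path of Lemma 4 with $n=\lfloor w^{-1/(p-2)}\rfloor$. Scale it by $1/n$, round its corners, and restrict it to $|X_1|\le5$. Call the resulting curve $\pi$. Rounding within $c'/n$ changes an area by at most $Cc'^2n^{-2}$ per step. For small fixed $c'$, therefore,

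$$\Delta:=w\int_\pi\omega\asymp wn^{m-2}\asymp w^{(p-m)/(p-2)},\qquad|\pi|\asymp n^{m-1}.$$

On the tube of radius $c/n$ about $\pi$, write $S$ for arclength and $N$ for normal displacement. Let $0\le\chi\le1$ be a fixed smooth function of $X_1$, equal to one on $[-2,2]$ and zero outside $[-3,3]$. On this tube, $\chi$ depends only on $S$. Put

$$\varrho=\Delta\chi\Big/\!\int_\pi\chi\,dS,\qquad\sigma=\frac{\Delta}{2|\pi|}.$$

Then $0\le\varrho\le Cw/n$ and $\sigma\asymp w/n$. With integrals taken from the beginning of $\pi$, define

$$P_S(X)=\int^S(w\omega-\varrho\,dS)+w\,\omega_{\pi(S)}(X-\pi(S)),\qquad G(X)=P_{S(X)}(X),$$

$$F(X)=\int^S(\varrho-\sigma)\,dS+\tfrac12\Lambda(w\chi+1-\chi)\|N\|^2.$$

Differentiation gives

$$dG=w\omega-\varrho\,dS+O(w\|N\|). \tag{13}$$

Lemma 5 applies to $G$ at scale $1/n$. The local derivatives of $G-P_S$ are $O(wn^{j-2})=O(n^{j-p})$. At two points of $\pi$ at distance $D$, the gradients of the affine functions differ by $O(wD)$. Their values differ by at most

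$$w|a|+CwD^2+C(w/n)|S-S'|\le C(D+1/n)^p,$$

by Lemma 4(b), (c) and $wn^{p-2}\le1$.

The functions $\int^S(\varrho-\sigma)\,dS$ and $w\|N\|^2$ extend in the same way, with constant $P_x$. The term $(1-\chi)\|N\|^2$ extends as $(1-\chi)\sum_{i\ge2}X_i^2$. Thus $G$ and $F$ have extensions with bounded $C^p$ norms on the region in question, and $G$ does not depend on $\Lambda$.

On the tube, for $|X_1|\ge3$,

$$G=0,\qquad F=\text{const}-\sigma X_1+\tfrac12\Lambda\sum_{i\ge2}X_i^2.$$

A cutoff makes these formulas hold everywhere for $|X_1|\ge4$. Set

$$J=w^p\Big(\tfrac12\Lambda(Z+G(X))^2+F(X)\Big).$$

This gives (a) and (b).

*Passage.* Let $t=\varepsilon/\delta\in[1,2]$. For $X$ in the tube about $\pi$, define

$$E=\frac{(\Lambda(Z+G)-t)^2}{2\Lambda}+\frac\Lambda2(w\chi+1-\chi)\|N\|^2,\qquad U=E-\int^S\big((t-1)\varrho+\sigma\big)\,dS.$$

Since $w^p=\delta w$, equations (12) and (13) give

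$$\beta:=w^{-p}(dJ-\varepsilon b\cdot d\theta)=dU+O(w\|N\|)=dE+O(w/n), \tag{14}$$

with constants independent of $\Lambda$. Measure forms in the Euclidean metric of $\theta/w$. The flow is directed along minus the dual of $\beta$. Hence a function $H$ strictly decreases wherever $\|\beta-dH\|<\|dH\|$.

Evaluate $dE$ and $dU$ on $\partial_Z$, and on the vector that moves $X$ in direction $N/\|N\|$ while keeping $Z+G$ fixed. Both vectors are bounded and annihilate $dS$. It follows that

$$\min\{\|dE\|,\|dU\|\}\ge c\sqrt{\Lambda wE}\ge c'\Lambda w\|N\|. \tag{15}$$

Let $E_0=c_1\Lambda w/n^2$, with $c_1$ so small that $E\le E_0$ keeps $X$ away from the side of the tube. For large $\Lambda$, (14) and (15) show that $E$ strictly decreases on $\{E=E_0\}$. They also show that $U$ strictly decreases throughout $\{E\le E_0\}$. At points where $E=0$, this holds because $\beta=dU=-((t-1)\varrho+\sigma)\,dS\ne0$.

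The compact set $\{E\le E_0,\ -4\le X_1\le5\}$ avoids the side of the cylinder if $R$ is large. Solutions must leave this set, since $U$ strictly decreases on it. They cannot leave through $E=E_0$, nor through $X_1=-4$, where $\dot\theta_1=\delta\sigma$. They therefore leave through $X_1=5$.

It remains to show that solutions enter this set. For $-5\le X_1\le-4$, the vector $v=k\nu-\varepsilon b$ satisfies

$$\dot\theta_1=\delta\sigma,\qquad\dot v=-kv-\varepsilon\delta\sigma b'.$$

The passage takes time $w/(\delta\sigma)$. At its end, for small $\delta$,

$$\|v\|\le C\delta e^{-\Lambda/\sigma}+2\delta\sigma w/\Lambda\le\delta\sigma.$$

Thus $X$ is in the tube about $\pi$, and $E=\|v\|^2/(2\Lambda\delta^2)\le\sigma^2<E_0$. This proves (c). ∎

*Remark.* Carry out the construction of $G$ with $m=d$, with $\varepsilon$ in place of $w$, and with $\varrho=0$. It gives a curve of zeros of $-\nabla G-\varepsilon\theta_2e_1$ along which $G$ rises by $\asymp\varepsilon^{(p-d)/(p-2)}$. Noise tending to zero can steer the iterates back and forth along this curve. For $p<2d-2$ this exponent is smaller than $\kappa$, so the averaging in (2) is necessary.

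### B.3 The closed track

Choose large constants $K_1$ and then $K_2$. Use one of the following pairs of scales, putting $\sigma=w$ in cases I and II.

| Case | $r$ | $\rho$ | Order of $r^{p-d+1}/\rho$ |
|---|---|---|---|
| I | $\delta^{1/p}$ | a small constant | $\delta^{(p-d+1)/p}$ |
| II | $K_1w$ | $\sqrt{K_2r}$ | $\delta^{(p-d+1/2)/(p-1)}$ |
| III ($d\ge4$) | $K_1w$ | $K_2w/\Delta$ | $\delta^{(p-d+1)/(p-2)-1/(p-1)}$ |

In each case $\rho$ is small, $\rho/r\to\infty$, and $\delta\le r^{p-1}$. For $d=3$, case I gives $\kappa$. It therefore suffices to produce an oscillation of order $r^{p-d+1}/\rho$ in each case.

*The polygon.* Take the path of Lemma 4 with $m=d$, mesh $20\rho$ and $n\asymp1/\rho$, so that its core lies in $[-1/4,1/4]^d$. Cut its tails at $\theta_1=\pm1/2$. Close it by three sides of a rectangle whose far side lies on $\theta_2=1/2$. This *outer polygon* has $\asymp\rho^{-d}$ core edges parallel to $e_d$.

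Modify each of these edges as follows. Let $z$ be its midpoint. Replace the edge by the path $\{W_j\}$ of Lemma 4 with $m=d-1$, mesh $r$ and $n=\lfloor\rho/r\rfloor$, centered at $z$ and with its axis along the edge. Place this path in $\{\theta_2=z_2\}$ in cases I and II, and in $\{\theta_1=z_1\}$ in case III. Then add detours to its core.

- In cases I and II, put $a_1=z_1-2\rho$ and $e=\cos a_1\,e_2-\sin a_1\,e_d$. Let $R_j=(W_j)_1-a_1\in[\rho,3\rho]$. Consider the square centered at $W_j-R_je_1$, with sides of length $2R_j$ parallel to $e_1$ and $e$. Starting at $W_j$ in direction $e$, go round this square as far as $W_j-re$. Then go straight to $W_{j+1}$.
- In case III, replace every other core step by $W_j\to W_j+\rho e_1\to W_{j+1}+\rho e_1\to W_{j+1}$.

In affine coordinates where $e$ replaces $e_2$, distinct squares are nested or lie in distinct parallel planes, with separation at least $r$. The diagonal steps pass through the openings left in the squares. The polygon is therefore regular at scale $r$ in all three cases. Each modified edge also has a uniformly Lipschitz projection onto $\{W_j\}$ that collapses every square or long leg to its vertex. The modifications stay within sup-distance $5\rho$ of $z$.

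Round the corners to obtain a closed curve $\Gamma$. Choose $K_1$ so that its tube is wide enough for (11) and Lemma 6.

*The function on the tube.* Use (10), with $u'=-5\delta$ by default. On the long straight sides of the detours, change $u'$ to the following values, using cutoffs of length $r$ near their ends.

- On sides parallel to $e_1$, use $-\delta\sigma$.
- On sides parallel to $e$, use $\delta\rho/4$.

On sides of the first kind, $b\cdot T=0$. On sides of the second kind, $b\cdot T=|\sin(\theta_1-a_1)|\ge\rho/2$. Thus (11) gives $h\cdot T>0$ everywhere, for all $\varepsilon\in[\delta,2\delta]$. In case III, fill each outgoing leg with $\asymp\rho/w$ consecutive modules from Lemma 6, adjusting the additive constants.

A detour together with the following plain step, if there is one, raises $u$ by at least

$$c\delta\rho^2-C\delta r\quad\text{(cases I, II)},\qquad c(\rho/w)w^p\Delta-C\delta r\quad\text{(case III)}.$$

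For large $K_2$ and small $\delta$, this is at least $cr^p$. On the tube about any detour or plain step, $J$ varies by at most $Cr^p$, and $\|D^jJ\|\le Cr^{p-j}$ for $1\le j\le p$.

The core of a modified edge therefore gains $\asymp r^p(\rho/r)^{d-1}$. This is $O(\rho^p)$. It also dominates the loss $O(\delta\rho)$ per outer edge, since $d\ge3$, $\delta\le r^{p-1}$ and $\rho/r\to\infty$. The total gain around $\Gamma$ is

$$\Omega\asymp\rho^{-d}r^p(\rho/r)^{d-1}=r^{p-d+1}/\rho.$$

On the portion $|\theta_1|\le1/8$ of the far side, subtract from $u'$ a fixed non-negative smooth bump scaled to have integral $\Omega$. Then $J$ is single valued on the tube, and $h\cdot T$ is still positive there.

*Extension.* Remove this last portion. For the remaining points $x,y\in\Gamma$,

$$|J(x)-J(y)|\le C(\|x-y\|+r)^p. \tag{16}$$

If $\|x-y\|\ge\rho$, apply Lemma 4(b) to the outer polygon, each of whose steps changes $J$ by $O(\rho^p)$. If the points lie on the same modified edge, apply it to $\{W_j\}$ through the projection above. In the remaining case, they are joined by a plain arc of length $O(\|x-y\|+r)$, on which $|u'|=5\delta$.

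By (16), Lemma 5 applies with $P_x\equiv J(x)$. Formula (10) already has bounded derivatives on a neighborhood of fixed size of the removed portion. A fixed cutoff joins the two functions without changing $J$ on the tube. Hence $\|J\|_{C^p}\le C$.

*Dynamics.* Let $D$ be a short closed piece of the tube on the far side. By (11) and Lemma 6(c), each solution from $D$ remains in the tube and goes round it indefinitely, returning to the interior of $D$. On each circuit, $J$ drops by at least $\Omega-Cr^p\ge\Omega/2$ along the far side. This holds for every $\varepsilon\in[\delta,2\delta]$ and proves Theorem 2. ∎

## Appendix C: Proofs of Theorems 3 and 4

Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\mu)$, and put $R_\lambda=\alpha P(I-\alpha\lambda P)^{-1}$. The mean field of (5) is

$$h_\lambda(\theta)=\sum_{j\ge0}(\alpha\lambda)^j\langle\nabla f_\theta,P^j(\tilde g+\alpha Pf_\theta-f_\theta)\rangle=-\nabla J_*(\theta)+(1-\lambda)\langle\nabla f_\theta,R_\lambda(f_\theta-f_*)\rangle. \tag{17}$$

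The next lemma is a standard averaging argument (compare [5], [9]). It is included because uniformity in the initial point is needed.

**Lemma 7** *Let B1 – B3 hold. Fix $\lambda$ and a closed ball $Q$, and write (5) as $\theta_{n+1}=\theta_n+\gamma_{n+1}(h_\lambda(\theta_n)+\zeta_{n+1})$. Then, w.p.1, $[\zeta]_{n,\tau}\to0$ for every $\tau$, uniformly over the initial points whose iterates stay in $Q$.*

*Proof.* For a positive Harris chain, the strong law holds for integrable functions of finitely many consecutive states, under any initial law [6, Chapter 17]. By B1 and summation by parts, $[\{y_i-\bar y\}]_{n,\tau}\to0$ whenever $y_n$ has Cesàro limit $\bar y$ and $\|y_n\|$ has bounded Cesàro means.

Put $Z_n=|g(X_n,X_{n+1})|+\varphi_Q(X_n)+\varphi_Q(X_{n+1})$. The term of lag $j$ in the update is bounded by $C\alpha^jZ_nZ_{n-j}$. It is Lipschitz in $(\theta_n,\theta_{n-j})$ with the same constant. By $2Z_nZ_{n-j}\le Z_n^2+Z_{n-j}^2$ and dominated convergence, $\sum_{j=k}^n\alpha^jZ_nZ_{n-j}$ has a Cesàro limit of at most $C\alpha^k$.

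Consider a late window in which the step sizes sum to at most $\eta$. The iterates in it, and their $k$ predecessors, lie within $C\eta$ of one point $\vartheta$ of a fixed finite $\eta$-net of $Q$. Discard the lags $j\ge k$, and replace the remaining iterates by $\vartheta$. This changes the weighted sum by at most $C\eta(\eta+\alpha^k)+o(1)$.

Apply the strong law at the finitely many net points and lags, and add up the windows. This gives

$$\limsup_n\,[\zeta]_{n,\tau}\le C(\tau+1)(\eta+\alpha^k).$$

All error bounds depend only on the chain's trajectory. Let $\eta\to0$ and $k\to\infty$. ∎

*Proof of Theorem 3.* Put $b(\theta)=\langle\nabla f_\theta,R_1(f_\theta-f_*)\rangle$. By B3, $J_*$ satisfies A2 and $Db$ is locally Lipschitz. Since $P$ is a contraction of $L^2(\mu)$, one has $\|R_\lambda-R_1\|\le C(1-\lambda)$. Equation (17) and Lemma 7 give A3 with $\varepsilon=1-\lambda$, so Theorem 1 applies. ∎

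*Proof of Theorem 4.* Let $\mu$ be uniform on six states, and let $1,\phi_1,\dots,\phi_5$ be an orthonormal basis of $L^2(\mu)$. Define

$$P(x,x')=\tfrac16\Big(1+\tfrac16\phi_2(x)\phi_1(x')+\tfrac16\phi_4(x)\phi_3(x')\Big).$$

This matrix is doubly stochastic. Its entries are positive because $\sum_i\phi_i(x)^2=5$. It maps $\phi_1$ to $\phi_2/6$ and $\phi_3$ to $\phi_4/6$, and annihilates $\phi_2,\phi_4,\phi_5$. Hence $R_\lambda=\alpha P$ on functions of mean zero.

Take $J$ and $D$ from Theorem 2, with $\alpha\delta/6$ in place of $\delta$. For a large constant $C_0$, put

$$\psi_\theta=\sin\theta_1\,\phi_1+\theta_2\phi_2+\cos\theta_1\,\phi_3+\theta_d\phi_4+\big(C_0+2J(\theta)-\theta_2^2-\theta_d^2\big)^{1/2}\phi_5.$$

Multiply $\psi_\theta$ by a fixed cutoff equal to one on $[-1,1]^d$ and supported in $(-2,2)^d$. Set $f_\theta=f_*+\psi_\theta$. The $C^p$ norm of $f$ is bounded independently of $\delta$. On $[-1,1]^d$, equation (17) gives exactly

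$$J_*=J+\text{const},\qquad h_\lambda=-\nabla J+\tfrac\alpha6(1-\lambda)\,b,$$

with $b$ as in (3). Thus (S) applies whenever $1-\lambda\in[\delta,2\delta]$.

It remains to choose the initial point. The updates are bounded by $C\gamma_n$, and the trace decays geometrically while the iterates are outside $[-2,2]^d$. All iterates starting in this cube therefore stay in one ball $Q$. Initial points outside the cube never move.

Fix $\lambda$. By Lemma 7 and Gronwall's inequality, there are a deterministic $N$ and an event of positive probability on which the tracking condition in (S) holds from step $N$ onward, for every initial point in the cube. Choose values of $X_0,\dots,X_N$ that occur together with this event with positive probability.

For these values, the map $\theta_0\mapsto\theta_N$ is continuous and differs from the identity by a bounded amount. By Brouwer's theorem it is onto. Choose $\theta_0$ with $\theta_N\in D$. This point lies in the cube, and (S) proves (i).

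For (ii), let $\psi^{(j)}$ be the compactly supported function just constructed for $\delta=2^{-j}$, where $j\ge j_0$. Put $s_j=j^{-2}$, and choose disjoint cubes $z_j+s_j[-2,2]^d$ in a bounded set. Define

$$f_\theta=f_*+\sum_{j\ge j_0}s_j^{p+1}\,\psi^{(j)}_{(\theta-z_j)/s_j}.$$

The $j$th term has $C^p$ norm $O(s_j)$, so $f$ is $C^p$. Both $J_*$ and the field (17) are quadratic in $f_\theta-f_*$. On the $j$th cube, the mean flow is therefore that of the $j$th example, up to rescaling of space and time, while $J_*$ is multiplied by $s_j^{2p+2}$.

For $1-\lambda\in[2^{-j},2^{1-j}]$, the preceding argument now gives an oscillation of at least $cj^{-4p-4}2^{-j\kappa}$. This proves (ii). ∎
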